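# HOW MANY TERMS CAN AN M-TYPE SERIES ESTIMATE USE? THE EXPONENTS 1/4, 1/3 AND 3/7

Claude

*Autonomous unpublished manuscript*

*Abstract:* For convex M-estimates with $q=o(n^{1/4})$ series terms, Gao and Shi (1997) gave a linear representation and normal limits for contrasts and for a Wald statistic. Their assumptions allow the score to be both unbounded and discontinuous. We determine how far the exponent $1/4$ can be raised on fixed designs with leverages $O(q/n)$ and approximation error $o(n^{-1/2})$. For the linear representation it cannot be raised at all. For contrasts, with a score of finite variance, $q=o(n^{1/3})$ suffices, and normality can fail once $q/n^{1/3}\to\infty$. With four moments and a locally uniform version of their increment condition, both normal limits hold for $q=o(n^{3/7}/\log^4 n)$, and both can fail once $q/n^{3/7}\to\infty$. The failures of normality occur for a loss within $1/8$ of least squares.

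*Key words and phrases:* Bahadur representation, counterexample, increasing dimension, M-estimation, series estimate, Wald statistic.

## 1. Introduction

We study the regression model

$$Y_i=Z_i^\top\gamma_0+b_i+e_i,\qquad i=1,\ldots,n, \tag{1}$$

with nonrandom $Z_i\in R^q$, $q=q_n$, and i.i.d. errors $e_i$. In nonparametric regression, $Z_i$ lists $q$ basis functions at a design point $t_i$, and $b_i$ is the error made in approximating $g(t_i)$. In a partly linear model, $Z_i$ also contains the parametric regressors. An M-estimate $\hat\gamma$ minimizes $\sum\rho(Y_i-Z_i^\top\gamma)$ for a convex loss $\rho$ with score $\psi$. We write $h$ for the largest leverage.

For smooth scores, Huber (1973) proved normality of contrasts when $q^2h\to0$, and his bias calculations pointed to $qh\to0$ as the natural limit. His result was extended by Yohai and Maronna (1979), Portnoy (1985) and Mammen (1989). Lei, Bickel and El Karoui (2018) reached $q$ proportional to $n$ for smooth, strongly convex losses on suitable designs.

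For discontinuous scores, Welsh (1989) and He and Shao (2000) need $q^3/n\to0$ with extra logarithmic factors and further conditions on the design. Cattaneo, Feng and Shigida (2024) obtain uniform Bahadur representations under weaker growth conditions, for local bases and scores that jump only at zero residual. Gao and Shi (1997) make no assumption on the location or size of the jumps. They control the mean and the mean-square increments of $\psi(e+x)$, and they require $q^4/n\to0$. Their theorems on contrasts use two moments of $\psi(e)$, and those on quadratic forms use four.

Our purpose is to find the best possible exponents in this last setting. They turn out to depend on the number of moments. With $k$ moments, normality can fail beyond $q=n^{(k-1)/(2k-1)}$, so no finite number of moments makes $qh\to0$ sufficient. We show that this exponent is attained for $k=2$ and, under a slightly stronger increment condition, for $k=4$. To our knowledge the lower bounds are new. So are the sufficient conditions, which apply to discontinuous scores and restrict the design only through its leverages.

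Section 2.1 states the lower bounds and Section 2.2 the matching limit theorems. Section 3 constructs the examples. The assumptions and proofs are collected in the Appendix.

## 2. Main Results

Let $Z=(Z_1,\ldots,Z_n)^\top$, $z_i=(Z^\top Z)^{-1/2}Z_i$, $h_i=\|z_i\|^2$ and $h=\max h_i$. With $A$ and $\sigma^2$ as in Assumption A.2, put

$$\hat\theta=(Z^\top Z)^{1/2}(\hat\gamma-\gamma_0),\qquad S=A^{-1}\sum z_i\psi(e_i),\qquad F_n=\frac{A^2\|\hat\theta\|^2-q\sigma^2}{\sigma^2\sqrt{2q}}.$$

Here $\hat\gamma$ is any measurable choice of minimizer. The three conclusions at issue are

$$\|\hat\theta-S\|\to_p0, \tag{2}$$

$$a_n^\top\hat\theta\to_D N(0,\sigma^2/A^2)\quad\text{for all nonrandom unit vectors }a_n, \tag{3}$$

$$F_n\to_D N(0,1). \tag{4}$$

In Gao and Shi (1997), (2) corresponds to Lemma A.2, (3) to Theorem 2.1, and (4) to Theorem 2.2(iii) and the null limit in Theorem 2.4.

### 2.1. Lower bounds

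All our examples use B-splines of order one. Take $t_i=i/n$, $g=0$, and the basis $\sqrt q\,1_{((j-1)/q,\,j/q]}$, $j=1,\ldots,q$. We call this the *step design*. It has $b_i=0$, and $h\sim q/n$ when $q=o(n)$. Define

$$\rho_0(u)=\tfrac12\{u^2-\operatorname{dist}(u,\mathbb Z)^2\},\qquad \psi_0(u)=\lfloor u+\tfrac12\rfloor,\qquad \alpha_k=\frac{k-1}{2k-1}.$$

The loss $\rho_0$ is convex and lies within $1/8$ of $u^2/2$. Its estimating equations are the normal equations with each residual rounded to the nearest integer.

**Theorem 2.1.** *Take the step design and the loss $\rho_0$. Let $k\ge2$, $q=o(n)$ and $q/n^{\alpha_k}\to\infty$. Let $a_n$ be the unit vector for which $a_n^\top\hat\theta$ is a positive multiple of the integral of the fitted curve.*

(i) *There is an error law with a bounded density, not depending on $n$, such that Assumptions A.2 and A.3 hold, $E|\psi_0(e)|^k<\infty$, and $a_n^\top\hat\theta\to_p\infty$ along a subsequence. If $k\ge4$, then also $F_n\to_p\infty$ along that subsequence.*

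(ii) *If $k\ge3$ and $q\ge n^\alpha$ for some $\alpha>\alpha_k$, the law can be chosen so that these conclusions hold along the whole sequence.*

**Remark 2.1.** (i) We have $\alpha_2=1/3$ and $\alpha_4=3/7$. Beyond $n^{3/7}$, the Wald test can therefore reject a true hypothesis with probability tending to one, even though $A$ and $\sigma$ are known.

(ii) On the same data, least squares satisfies its own version of (3) for every $q=o(n)$, and of (4) when $k\ge4$. The loss of range is caused by the rounding alone.

(iii) Accumulating the biases of many cells is a classical device; see Huber (1973). What is new is the size of the bias. Here $\operatorname{Var}\psi_0(e-t)$ is only about Hölder of order $1-1/k$ at $t=0$, although $E\psi_0(e-t)$ is exactly linear. The construction needs an unbounded score, so it says nothing about quantile or Huber regression.

**Theorem 2.2.** *Take the step design with $q/n^{1/4}\to\infty$ and $q=o(n^{1/2})$. There are an even, strongly convex loss and a symmetric error law, not depending on $n$ and satisfying Assumptions A.2 and A.3, such that for every $K$*

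$$\limsup_{n\to\infty}P\big(\max_j|\hat\theta_j-S_j|>K\big)\ge \exp(-1).$$

**Remark 2.2.** Thus the exponent $1/4$ in Lemma A.2 of Gao and Shi (1997) cannot be increased, and no proof that passes through (2) can extend the range of their Theorem 2.1.

### 2.2. Matching limit theorems

**Theorem 2.3.** *Suppose that Assumptions A.1 and A.2 hold and that $q^2h\to0$. Then, for nonrandom unit vectors $a_n$,*

$$a_n^\top(\hat\theta-S)=O_p\Big(q^{1/2}h^{1/4}+\big(\textstyle\sum b_i^2\big)^{1/2}\Big),$$

*and (3) holds. In particular, $q=o(n^{1/3})$ suffices when $h=O(q/n)$.*

**Theorem 2.4.** *Suppose that Assumptions A.1 through A.3 hold, $E\psi(e)^4<\infty$, $h=O(q/n)$ and $q=o(n^{3/7}/\log^4n)$. Then (3) holds. If $q\to\infty$, so does (4).*

**Remark 2.3.** (i) By Theorem 2.1, neither exponent can be increased. Between $n^{1/4}$ and $n^{1/3}$, every contrast is asymptotically linear although the vector of remainders may be unbounded in probability.

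(ii) In a partly linear model with a fixed number of parametric regressors, (3) gives normality of their standardized coefficients without any orthogonality condition. If the two blocks of regressors are orthogonal, the parametric block contributes $O_p(1)$ to $\|\hat\theta\|^2$. Then (4) gives the null limit of Gao and Shi's test for $g$.

(iii) We do not settle the boundary $q\asymp n^{1/3}$, the logarithmic gap at $n^{3/7}$, or whether $\alpha_k$ is attained for other $k$. Nor do we know whether Assumption A.3 can be dropped from Theorem 2.4.

## 3. The Constructions

### 3.1. Errors for the rounded score

Take positive numbers $\delta_l$ with $\delta_1\le1/6$ and $\delta_{l+1}\le\delta_l/3$, and integers $M_l\uparrow\infty$. Let $\zeta$ equal $-M_l$ on $(\delta_l,2\delta_l]$, $M_l$ on $(2\delta_l,3\delta_l]$, and zero elsewhere. With $U$ uniform on $(0,1)$ and an independent random sign $\varepsilon$, set

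$$N=\varepsilon+\zeta(U),\qquad e=N+U-\tfrac12.$$

Since $e$ is uniform modulo one, its density is at most one. Moreover $\psi_0(e+x)=N+\lfloor U+x\rfloor$. If $\sum M_l^k\delta_l<\infty$, then $E|N|^k<\infty$, $EN=0$, and

$$E\psi_0(e+x)=x,\qquad E\{\psi_0(e+x)-\psi_0(e+y)\}^2=|x-y|\quad(|x-y|\le1).$$

So Assumptions A.2 and A.3 hold with $A=1$ and $B=0$.

The function $v(t)=\operatorname{Var}\psi_0(e-t)$ has period one, and

$$v(t)=v(0)-2\int_0^t\zeta+t(1-t),\qquad 0\le t\le1.$$

The middle term is a sum of nonnegative tents supported in $[0,1/2]$. Hence

$$1\le v(0)\le v\le C,\qquad v\ge v(0)+M_l\delta_l\ \text{ on }[\tfrac32\delta_l,\tfrac52\delta_l],\qquad v(-t)\le v(0)+Ct\ \ (t\ge0). \tag{5}$$

### 3.2. A loss with rare large jumps

Let $q$ be as in Theorem 2.2. For a subsequence $n_l$, put

$$m_l=n_l/q_{n_l},\qquad s_l=2^{-l}\sqrt{n_l},\qquad \omega_l=s_l/(4m_l),\qquad J_l=\sqrt{n_l\omega_l}.$$

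For fixed $l$, $\omega_l$ is a constant multiple of $q_{n_l}/\sqrt{n_l}$. We can therefore choose the $n_l$ inductively so that

$$\sum_{j\le l}J_j=o(s_l),\qquad J_l/n_l=o(\omega_l^2),\qquad s_l^2/m_l\to\infty,\qquad J_l^2/m_l=q_{n_l}\omega_l\to\infty. \tag{6}$$

We also arrange that $n_1\ge2$, $n_{l+1}\ge n_l^2$, $s_1\ge3$, $s_{l+1}\ge s_l+3$, $\omega_1\le1/4$ and $\omega_{l+1}\le\omega_l/8$. Define

$$\psi(u)=u+\sum_lJ_l\operatorname{sgn}(u)1\{|u|>s_l\}.$$

Let $e$ be symmetric. With probability $1/n_l$ it is of *type $l$*, meaning that $|e|$ is uniform on $[s_l+\omega_l,s_l+2\omega_l]$. With the remaining probability, $|e|$ is uniform on $[0,1]$.

Then $E\psi(e)^2\le C+C\sum s_l^2/n_l<\infty$. Under a shift of size at most one, only an error of type $l$ can cross $\pm s_l$, and it does so at a distance uniform on $[\omega_l,2\omega_l]$. Thus

$$|E\psi(e+x)-x|\le\sum_{\omega_l\le|x|}J_l/n_l=o(x^2).$$

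The intervals $[\omega_l,2\omega_l]$ are disjoint and $J_l^2/(n_l\omega_l)=1$. So the jump part of $\psi(e+x)-\psi(e+y)$ has second moment at most $|x-y|$. Assumptions A.2 and A.3 follow, again with $A=1$ and $B=0$.

## A. Appendix

### A.1. Assumptions

**Assumption A.1.** $Z$ has rank $q$, and $\max_i|b_i|=o(n^{-1/2})$.

**Assumption A.2.** The loss and the error law do not depend on $n$. The loss is convex, and $\psi$ lies between its one-sided derivatives. We have $E\psi(e)=0$ and $0<\sigma^2=E\psi(e)^2<\infty$. For constants $A\ne0$, $B$ and $C$, as $x\to0$,

$$E\psi(e+x)=Ax+Bx^2+o(x^2),\qquad E\{\psi(e+x)-\psi(e)\}^2\le C|x|.$$

**Assumption A.3.** $E\{\psi(e+x)-\psi(e+y)\}^2\le C|x-y|$ for all $x,y$ in a neighbourhood of zero.

Assumption A.2 is the assumption with the same number in Gao and Shi (1997). It contains the case $y=0$ of Assumption A.3.

### A.2. Lemmas

Since $\psi$ is monotone, $A>0$, and we rescale $\rho$ so that $A=1$. Inequalities are asserted for large $n$. The positive constants $c,C$ may depend on the fixed number $K$ below, but not on $n$ or on the contrast. Note that $\sum z_iz_i^\top=I$, $\sum h_i=q$ and $\max|b_i|=o(\sqrt h)$. Put

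$$r=q^{1/2}h^{1/4},\qquad \bar b=\sum z_ib_i,\qquad u_i=u_i(\theta)=z_i^\top\theta-b_i,$$

$$\Delta_i(t)=\psi(e_i)-\psi(e_i-t),\qquad \mu=E\Delta_i,\qquad \xi_i=\Delta_i-\mu,\qquad D_i(t)=\Delta_i(t)-\Delta_i(-t).$$

Then $\|\bar b\|^2\le\sum b_i^2\to0$. Each $\Delta_i$ is nondecreasing and vanishes at zero. For small $|t|$,

$$|\mu(t)-t|\le Ct^2,\qquad ED_i(t)^2\le C|t|. \tag{7}$$

The objective $\mathcal L(\theta)=\sum\rho(e_i-u_i)$ has the subgradient $\Lambda(\theta)=\sum z_i\Delta_i(u_i)-S$. By convexity, for every vector $a$ and every $t>0$,

$$a^\top\Lambda(\hat\theta-ta)\le0\le a^\top\Lambda(\hat\theta+ta). \tag{8}$$

We use symmetrization and contraction (Ledoux and Talagrand (1991), Theorem 4.12). They show that independent random functions $\phi_i$, with $\phi_i(0)=0$ and Lipschitz constants $\lambda_i$, satisfy

$$E\sup_{\|\theta\|\le t}\Big|\sum(\phi_i-E\phi_i)(z_i^\top\theta)\Big|\le4t\Big(\sum h_iE\lambda_i^2\Big)^{1/2}. \tag{9}$$

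The first two lemmas use Assumptions A.1 and A.2 and the condition $qh\to0$. Fix $K\ge1$ and let $\mathcal B=\{\|\theta\|\le K\sqrt q\}$. On $\mathcal B$ we have $|u_i|\le2K\sqrt{qh}\to0$.

**Lemma A.1.** *Let $\Omega$ be the event that minimizers exist and all lie in the interior of $\mathcal B$. Then $\liminf P(\Omega)\ge1-16\sigma^2/K^2$.*

*Proof.* Apply (9) to $\phi_i(x)=\int_0^x\Delta_i(t-b_i)\,dt$, with $\lambda_i=D_i(2K\sqrt{qh})$ on the relevant range. The bound is $Cq(qh)^{1/4}=o(q)$. Together with (7), this gives

$$\mathcal L(\theta)-\mathcal L(0)=\tfrac12\|\theta\|^2-S^\top\theta+o_p(q)$$

uniformly on $\mathcal B$. Since $P(\|S\|>K\sqrt q/4)\le16\sigma^2/K^2$, convexity finishes the proof. ∎

**Lemma A.2.** *Let $\sum c_i^2=1$ and $Q(\theta)=(h^{-1}\sum c_i^2u_i^2)^{1/2}$. There is a random variable $\Xi$ with $E\Xi^2\le Cr^2$ such that*

$$\Big|\sum c_i\xi_i(u_i)\Big|\le\Xi+Cr\{1+Q(\theta)\}\qquad\text{for all }\theta\in\mathcal B.$$

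*Proof.* For $y\ge1$, let $\Gamma_y$ be the supremum of the left side over $\mathcal B\cap\{Q\le y\}$. We first show that $E\Gamma_y\le C_1ry$.

Put $d_l=2^l\sqrt h$ for $l\ge0$, stopping at the first $l$ with $d_l\ge2K\sqrt{qh}$. Let $\pi_l$ be the projection onto $[-d_l,d_l]$. Write $\Delta_i=\sum_l\Delta_{il}$, where $\Delta_{i0}=\Delta_i\circ\pi_0$ and $\Delta_{il}=\Delta_i\circ\pi_l-\Delta_i\circ\pi_{l-1}$. Each piece is nondecreasing and bounded by $D_i(d_l)$. For $l\ge1$ it vanishes on $[-d_l/2,d_l/2]$. On $\{Q\le y\}$,

$$\sum c_i^21\{|u_i|>d_l/4\}\le16y^24^{-l}. \tag{10}$$

Fix $l$, and set $W_i=|c_i|D_i(d_l)$ and $\beta=y2^{-3l/4}r/q$.

*Terms with $W_i\le\beta$.* Let $f_i(\theta)=c_i\Delta_{il}(u_i)1\{W_i\le\beta\}$. Whether a given point lies in the subgraph of this function of $(i,e_i)$ is decided by a half-space in $\theta$. The class therefore has VC index at most $Cq$.

Put $\hat s^2=\sup_\theta\sum f_i^2$ and $\hat D^2=\sum W_i^2$. The empirical entropy at radius $x\le\hat D$ is at most $Cq\log(3\hat D/x)$ (van der Vaart and Wellner (1996), Theorem 2.6.7). By Dudley's bound, the expected supremum $\mathcal R$ of the symmetrized sum satisfies

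$$\mathcal R\le C\sqrt q\,E(\hat s^{3/4}\hat D^{1/4})\le C\sqrt q\,\big(2^{l/4}E\hat s+2^{-3l/4}E\hat D\big).$$

Here $E\hat D^2\le Cd_l$. As in Giné and Koltchinskii (2006), contraction applied to the squares gives, with (10), $E\hat s^2\le Cd_ly^24^{-l}+C\beta\mathcal R$. Solving for $\mathcal R$,

$$\mathcal R\le Cyr2^{-l/4}+C2^{l/2}q\beta\le Cyr2^{-l/4}.$$

*Terms with $W_i>\beta$.* Put $W_i'=W_i1\{W_i>\beta\}$, so that $EW_i'\le Cc_i^2d_l/\beta$. For $l=0$ these terms contribute at most $C\sqrt h/\beta\le Cr$ in expectation.

For $l\ge1$, take a 4-Lipschitz function $\chi$ with $1\{|x|>1/2\}\le\chi(x)\le1\{|x|>1/4\}$. The centered terms sum in absolute value to at most $\sum(W_i'+EW_i')\chi(u_i/d_l)$. By (10) and (9), the expected supremum of this sum is at most

$$Cy^24^{-l}d_l/\beta+C\sqrt{qh/d_l}\le Cyr2^{-l/4}.$$

Summing over $l$ proves $E\Gamma_y\le C_1ry$.

Now define

$$\Xi=\sup_{\mathcal B}\Big(\Big|\sum c_i\xi_i(u_i)\Big|-4C_1r\max(1,Q)\Big)_+\le\sum_{y=1,2,4,\ldots}(\Gamma_y-2C_1ry)_+ .$$

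By the Efron–Stein inequality and (7), $\Xi$ and each $\Gamma_y$ have variance at most $C\sqrt{qh}\le Cr^2$. Hence $E\Xi\le\sum_y\operatorname{Var}(\Gamma_y)/(C_1ry)\le Cr$, and so $E\Xi^2\le Cr^2$. ∎

The remaining lemmas use the conditions of Theorem 2.4. Put

$$L=\log n,\qquad d=\sqrt h\,L,\qquad\tau=h^{1/4},\qquad R=L+rL^2,\qquad \eta^2=LR\sqrt{qh}.$$

Then $R\sqrt h\to0$. Since $\eta^2=L^2\sqrt{qh}+L^3qh^{3/4}$, the growth condition gives $\eta L^2\to0$.

Let $X_i$ be $\psi(e_i)1\{|\psi(e_i)|\le1/\tau\}$ minus its mean. With an independent standard normal vector $\mathcal N$, define

$$T=\sum z_iX_i,\qquad\vartheta=T+\tau\mathcal N,\qquad\|w\|_Z=\max_i|z_i^\top w|,\qquad\Theta=\{\|\theta\|_Z\le d/2\}.$$

The fourth moment gives $E\|\vartheta-S\|^2\le Cr^2$. Bernstein's inequality gives $P(\vartheta\in\Theta)\to1$.

For $\epsilon\ge n^{-4}$, the ball $\{\|w\|\le2R\}$ contains an $\epsilon$-net for $\|\cdot\|_Z$ whose cardinality has logarithm at most

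$$CL\min(q,R^2h/\epsilon^2)\le C\eta^2/\epsilon. \tag{11}$$

The first term in the minimum is the volume bound. The second is the dual Sudakov inequality (Ledoux and Talagrand (1991), Section 3.3), with $E\|\mathcal N\|_Z\le C\sqrt{hL}$.

**Lemma A.3.** $P(\|\hat\theta-\vartheta\|\le R)\to1$.

*Proof.* Let $\vartheta\in\Theta$ and $\|w\|=R$. Write $w_i=z_i^\top w$, $x_i=u_i(\vartheta)\in[-d,d]$ and $u_i=x_i+w_i$. Let $\pi$ be the projection onto $[-2d,2d]$. Uniformly in $w$,

$$w^\top\Lambda(\vartheta+w)=\sum w_i\xi_i(\pi u_i)+\sum w_i\{\mu(\pi u_i)-x_i\}+\sum w_i\{\Delta_i(u_i)-\Delta_i(\pi u_i)\}+o_p(R^2).$$

*First sum.* It is $o_p(R^2)$ provided that

$$\sup_{\|\theta\|\le n}\Big\|\sum z_i\xi_i(\pi u_i(\theta))\Big\|=O_p(rL). \tag{12}$$

To prove (12), take $a$ in a $1/2$-net of the unit sphere, put $a_i=z_i^\top a$, and take $\theta$ in a Euclidean $n^{-2}$-net of the ball. By monotonicity, it suffices to bound the centered sums of the upper brackets $a_i\Delta_i(\pi(u_i+n^{-2}\operatorname{sgn}a_i))$. By Assumption A.3, bracketing changes the total mean by $O(n^{-1/2})$. There are $e^{CqL}$ such sums, each with total second moment at most $Cd$.

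Clip the summands at $\pm\beta$, where $\beta=\sqrt{d/(qL)}$. Bernstein's inequality bounds all the clipped centered sums by $O_p(\sqrt{qdL})=O_p(rL)$. The removed parts are dominated by $(|a_i|D_i(2d)-\beta)_+$. The means of these variables sum to at most $Cd/\beta=CrL$. By (9), their centered sum is $O_p(\sqrt{qd})$ uniformly in $a$. This proves (12).

*Second sum.* By (7), it is at least $\sum|w_i|\min(|w_i|,d)-CR\sqrt n\,d^2$, and $\sqrt n\,d^2\to0$.

*Third sum.* Its terms are nonnegative. Choose $w'$ from the net (11) with $\|w-w'\|_Z\le d$. The $i$th term is then at least $G_i(z_i^\top w')$, where

$$G_i(y)=\tfrac y2\{\Delta_i(y/2)-\Delta_i(2d\operatorname{sgn}y)\}1\{|y|>12d\}\ge0 .$$

For $12d<|y|\le2R\sqrt h$, (7) gives $EG_i\ge y^2/8$ and $EG_i^2\le C|y|^3\le EG_i$. Therefore $Ee^{-G_i}\le e^{-EG_i/2}$.

The net has at most $e^{CR^2/L}$ points, and $R^2/L\to\infty$. So, with probability tending to one, $\sum G_i\ge\frac12\sum EG_i-CR^2/L$ at all of them. The third sum is then at least $c\sum w_i^21\{|w_i|>13d\}-o(R^2)$.

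Altogether $w^\top\Lambda(\vartheta+w)\ge cR^2-o_p(R^2)$ on the sphere, and convexity gives the result. ∎

The centre $\vartheta$ depends on all the errors. The next lemma shows that, in exponential bounds, it may be treated as fixed at a small cost. The use of Fourier inversion with the Brascamp–Lieb inequality to bound a density comes from Ball (1989); see also Rudelson and Vershynin (2015).

Let $\nu=EX_1^2+\tau^2$, which tends to $\sigma^2$. For $\theta\in\Theta$, put $y_i=z_i^\top\theta/\nu$. Let $E_\theta$ denote expectation when the $e_i$ are independent with densities $e^{y_iX_i}/Ee^{y_iX_i}$ relative to their true law. Since $|y_iX_i|\le Cd/\tau\to0$, these densities lie in $[1/2,2]$.

**Lemma A.4.** *For measurable functions $f_i(e_i,\theta)$ with $|f_i|\le1$,*

$$E\Big[1\{\vartheta\in\Theta\}\exp\sum\big(f_i-E_\theta f_i-CE_\theta f_i^2\big)\Big|_{\theta=\vartheta}\Big]\le\exp(Cr^2L^3).$$

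*Proof.* Let $\varphi$ be the $N(0,\tau^2I)$ density, and fix $\theta\in\Theta$. With $\lambda=\theta/\nu$,

$$\varphi(\theta-T)=\varphi(\theta-\tau^2\lambda-T)\exp\{\lambda^\top(T-\theta)+\tau^2\|\lambda\|^2/2\}.$$

Also $\log Ee^{y_iX_i}\le y_i^2EX_i^2/2+Cd^3$ and $nd^3\le Cr^2L^3$. Consequently

$$E\big[e^{\sum f_i}\varphi(\theta-T)\big]\le e^{-\|\theta\|^2/(2\nu)+Cr^2L^3}\,\Big(\prod E_\theta e^{f_i}\Big)\sup_xE^*\varphi(x-T). \tag{13}$$

Under $E^*$, the $e_i$ are independent with densities proportional to $e^{y_iX_i+f_i}$. These densities are bounded above and below, and their $L^2$ distance from one is at most $C(d+\|f_i\|_2)$. So $E^*X_i^4\le C$, and $v_i=\operatorname{Var}^*X_i$ satisfies

$$v_i\ge c,\qquad |v_i-EX_i^2|\le C(d+\|f_i\|_2).$$

The characteristic function $\phi_i$ of $X_i$ under $E^*$ obeys $|\phi_i(t)|^2\le1-v_it^2+Ct^4$.

The geometric Brascamp–Lieb inequality (Ball (1989)) states that

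$$\int\prod p_i(a_i^\top x)^{h_i}dx\le\prod\Big(\int p_i\Big)^{h_i}$$

for functions $p_i\ge0$ and unit vectors $a_i$ with $\sum h_ia_ia_i^\top=I$. Take $a_i=z_i/\sqrt{h_i}$, omitting zero rows. Fourier inversion then yields

$$\sup_xE^*\varphi(x-T)\le(2\pi)^{-q}\prod\Big(\int|\phi_i(\sqrt{h_i}\,t)|^{1/h_i}e^{-\tau^2t^2/2}dt\Big)^{h_i}.$$

For $|t|\le L/\tau$, the integrand is at most $\exp\{-(v_i+\tau^2-C\sqrt hL^2)t^2/2\}$. The remaining range contributes at most $C\tau^{-1}e^{-L^2/2}\le h$. Each integral is therefore at most

$$\sqrt{2\pi/\nu}\,\exp\{C\sqrt hL^2+C\|f_i\|_2\}.$$

Now use $\sum h_i=q$, $h_i\|f_i\|_2\le h_i^2+2E_\theta f_i^2$ and $\log E_\theta e^{f_i}\le E_\theta f_i+E_\theta f_i^2$. The right side of (13) is at most the $N(0,\nu I)$ density at $\theta$, multiplied by $\exp\{Cr^2L^3+\sum(E_\theta f_i+CE_\theta f_i^2)\}$. Divide by the exponential of the last sum and integrate over $\Theta$. ∎

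**Lemma A.5.** *Let $c_i(\theta)$ be measurable, with $|c_i(\theta)|\le\bar c_i$ on $\Theta$, where the $\bar c_i$ are nonrandom and $\sum\bar c_i^2\le1$. On the event $\vartheta\in\Theta$, with $u_i=u_i(\vartheta+w)$,*

$$\sup_{\|w\|\le2R}\Big|\sum c_i(\vartheta)\{\Delta_i(u_i)-u_i\}\Big|=O_p(\eta L).$$

*Proof.* We first center by $E_\vartheta$ and chain, using the adaptive truncation of Ossiander (1987).

Let $\epsilon_j=3R\sqrt h\,2^{-j}$ and $\beta_j=\epsilon_j/\eta$. Let $J=O(L)$ be the first index with $\epsilon_J\le n^{-3}$. For $1\le j\le J$, let $w^j$ be a point of the $\epsilon_j$-net approximating $w$. For $\theta\in\Theta$, define the nested intervals

$$I_{i0}=[-\epsilon_0,\epsilon_0],\qquad I_{ij}=I_{i,j-1}\cap[u_i(\theta+w^j)-\epsilon_j,\ u_i(\theta+w^j)+\epsilon_j].$$

They all contain $u_i=u_i(\theta+w)$. Put

$$f_{ij}=c_i(\theta)\Delta_i(\min I_{ij}),\qquad B_{ij}=\bar c_i\{\Delta_i(\max I_{ij})-\Delta_i(\min I_{ij})\}.$$

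Assumption A.3 gives $\sum_iE_\theta B_{ij}^2\le C\epsilon_j$. Let $j_i$ be the first $j<J$ with $B_{ij}>\beta_j$, or $J$ if there is none. Then

$$\Big|c_i\Delta_i(u_i)-f_{i0}1\{j_i\ge1\}-\sum_{j=1}^J(f_{ij}-f_{i,j-1})1\{j_i\ge j\}\Big|\le\sum_{j=0}^JB_{ij}1\{j_i=j\}. \tag{14}$$

Consider any array of level $j$ in (14), indexed by $i$, other than $B_{i0}1\{j_i=0\}$. Its entries are bounded by $2\beta_j$, and their second moments sum to at most $C\epsilon_j$. It depends on $w$ only through $(w^1,\ldots,w^j)$. By (11), this tuple takes at most $\exp(C\eta^2/\epsilon_j)$ values. Moreover $r^2L^3+L\le CL\sqrt q\le C\eta^2/\epsilon_j$.

Apply Lemma A.4 to these arrays divided by $\pm2\beta_j$, and take a union bound. Outside an event of probability $O(L/n)$, all their centered sums at $\theta=\vartheta$ are bounded by

$$C(\beta_j\eta^2/\epsilon_j+\epsilon_j/\beta_j)\le C\eta.$$

It remains to bound the means on the right of (14) and the excluded array. For $j<J$,

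$$\sum_iE_\theta B_{ij}1\{j_i=j\}\le C\epsilon_j/\beta_j=C\eta.$$

For $j=J$, the same sum is at most $C\sqrt{n\epsilon_J}\le C\eta$. The excluded array sums to at most $\sum B_{i0}^2/\beta_0$, which depends on neither $\theta$ nor $w$ and is $O_p(\eta)$. Adding the levels gives, uniformly in $w$,

$$\sum c_i(\vartheta)\{\Delta_i(u_i)-E_\vartheta\Delta_i(u_i)\}=O_p(\eta L).$$

Finally we evaluate the centering. Since $\Delta_i(t)$ has a fixed sign, (7) gives

$$\|\Delta_i(t)\|_{4/3}\le\|\Delta_i(t)\|_1^{1/2}\|\Delta_i(t)\|_2^{1/2}\le C|t|^{3/4}.$$

The tilted density differs from one by at most $Cd(1+|X_i|)$. Hölder's inequality and (7) therefore yield

$$|E_\theta\Delta_i(t)-t|\le Cd|t|^{3/4}+Ct^2.$$

We have $\sum u_i^2\le Cnd^2$ and $|u_i|\le\epsilon_0$. So the total centering error is at most

$$C\sqrt n\,d^{7/4}+C\epsilon_0\sqrt n\,d\le Cq^{1/2}h^{3/8}L^{7/4}+C\eta^2\le C\eta L. \qquad ∎$$

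### A.3. Proofs of Theorems

#### A.3.1. Proof of Theorem 2.1

(i) The growth condition says that $\sqrt q\,(q/n)^{(1-1/k)/2}\to\infty$. In Section 3.1, take

$$\delta_l=(q_{n_l}/n_l)^{1/2},\qquad M_l=\lfloor(2^l\delta_l)^{-1/k}\rfloor.$$

Choose the subsequence so that $\delta_1\le1/6$, $\delta_{l+1}\le n_l^{-2}/3$, $M_l\uparrow\infty$, and

$$\sqrt{q_{n_l}}\,M_l\delta_l\to\infty. \tag{15}$$

Then $\sum M_l^k\delta_l\le1$, so the assumptions hold.

Let $n=n_l$. Replacing $\zeta$ by zero on $(0,\delta_l]$ changes the sample with probability at most $3n_l\delta_{l+1}\to0$. We make this replacement, and write $\sigma_l^2$ for the new value of $v(0)$. The relations (5) still hold, uniformly in $l$. Since $M_j^2\delta_j\le2^{-j}$,

$$\kappa_l:=E|N|^3\le C\Big(1+\sum_{j\le l}2^{-j}M_j\Big)=o(M_l).$$

Consider one cell, with $m\sim\delta_l^{-2}$ observations. Let $[W^-,W^+]$ be $\sqrt m$ times its interval of location M-estimates. This interval contains the corresponding coordinate of $\hat\theta$. For $t=x/\sqrt m$, monotonicity gives

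$$P\Big(\sum\psi_0(e_i-t)>0\Big)\le P(W^->x)\le P(W^+\ge x)\le P\Big(\sum\psi_0(e_i-t)\ge0\Big).$$

The summands have mean $-t$, variance $v(t)$, and third absolute central moment at most $C\kappa_l$.

The nonuniform Berry–Esseen theorem (Nagaev (1965)) bounds the normal approximation error at $x$ by $Cm^{-1/2}(1+|x|)^{-3}$ times the standardized third absolute moment. Hence, uniformly in real $x$,

$$P(W^\pm>x)=1-\Phi\Big(x\big/\sqrt{v(x/\sqrt m)}\Big)+O\big(\kappa_l\delta_l(1+|x|)^{-3}\big). \tag{16}$$

Compare the Gaussian term with the tails of $N(0,\sigma_l^2)$, using (5). The right tail is never smaller, and it is larger by at least $cM_l\delta_l$ for $x\in[7/4,9/4]$. The left tail is never smaller, and its integrated excess is $O(\delta_l)$. Integrating (16) gives

$$EW^-\ge cM_l\delta_l-C\kappa_l\delta_l\ge cM_l\delta_l/2,\qquad E(W^-)^2\le C.$$

The cells are independent, and the entries of $a_n$ are uniformly asymptotic to $q^{-1/2}$. Therefore $a_n^\top\hat\theta\ge c\sqrt q\,M_l\delta_l-O_p(1)$, which diverges by (15).

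Now let $k\ge4$, and put

$$\tilde W=\min\{\operatorname{dist}(0,[W^-,W^+]),\ \delta_l^{-1/2}\}.$$

Integrate both tails in (16) against $2x$ and $4x^3$ over $0<x<\delta_l^{-1/2}$. This gives

$$E\tilde W^2\ge\sigma_l^2+cM_l\delta_l,\qquad E\tilde W^4\le C(1+\kappa_l\delta_l^{1/2})\le C.$$

Also $\sigma^2-\sigma_l^2\le2\sum_{j>l}\delta_j^{1/2}\le C/n_l\le C\delta_l$. Summing over the cells,

$$\|\hat\theta\|^2-q\sigma^2\ge cqM_l\delta_l-O_p(\sqrt q).$$

By (15), $F_n\to_p\infty$.

(ii) Choose $k'>k$ with $\alpha_{k'}<\alpha$, and take $\delta_l=8^{-l}$ and $M_l=\lfloor\delta_l^{-1/k'}\rfloor$. Then $E|N|^k<\infty$. The third moment is finite, so no replacement of $\zeta$ is needed.

For each large $n$, choose $l$ with $1\le\delta_l\sqrt{n/q}<8$. Then $M_l\to\infty$ and $\sqrt q\,M_l\delta_l\to\infty$. The excess in the right tail now occurs on an interval of length at least $1/2$ inside $[1,21]$. The rest of the argument in (i) applies unchanged. ∎

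#### A.3.2. Proof of Theorem 2.2

Use Section 3.2 with $n=n_l$. With probability tending to $\exp(-1)$, exactly one error has type $l$ and none has a higher type. Condition on this event and on the index of that error. By symmetry, we may suppose that the error is positive.

Let its cell be the $j$th, with $m\sim m_l$ observations, and let $\Sigma$ be the sum of $\psi(e_i)$ over this cell. The other scores are conditionally independent and symmetric, with bounded variance. By (6),

$$\Sigma=s_l(1+o(1))+O_p(\sqrt m)=s_l(1+o_p(1)).$$

For $2\omega_l<t<\omega_{l-1}$, only the exceptional error has crossed a jump, so

$$\sum_{\text{cell}}\psi(e_i-t)=\Sigma-mt-J_l .$$

The root $(\Sigma-J_l)/m=4\omega_l(1+o_p(1))$ lies in this range with conditional probability tending to one. It is then the unique minimizer. Since $S_j=\Sigma/\sqrt m$, we obtain $|\hat\theta_j-S_j|=J_l/\sqrt m$, which diverges by (6). ∎

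#### A.3.3. Proof of Theorem 2.3

Let $\|a\|=1$ and $c_i=a^\top z_i$. On $\mathcal B$, (7) and the Cauchy–Schwarz inequality give

$$\sum|c_i|\,|\mu(u_i)-u_i|\le C\sqrt{qh}\,Q(\theta)\le CrQ(\theta).$$

By Lemma A.2, it follows that

$$|a^\top\Lambda(\theta)-a^\top(\theta-S-\bar b)|\le\Xi+Cr\{1+Q(\theta)\}.$$

Letting $t\downarrow0$ in (8), we find that on $\Omega$

$$|a^\top(\hat\theta-S-\bar b)|\le\Xi+Cr\{1+Q(\hat\theta)\}. \tag{17}$$

The quantity $Q(\hat\theta)$ is itself built from contrasts, so (17) can be closed. Put $\kappa=\sup_{\|a\|=1}\|a^\top\hat\theta\,1_\Omega\|_2$, which is finite. Then $\|u_i(\hat\theta)1_\Omega\|_2\le\sqrt h(\kappa+1)$, and hence $\|Q(\hat\theta)1_\Omega\|_2\le\kappa+1$.

Now (17) gives $\kappa\le\sigma+\|\bar b\|+Cr(1+\kappa)$. Since $r\to0$, $\kappa$ is bounded. Using (17) once more,

$$\sup_{\|a\|=1}\|a^\top(\hat\theta-S-\bar b)1_\Omega\|_2\le Cr. \tag{18}$$

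As $K$ is arbitrary, Lemma A.1 yields the stated rate. Finally, $\max|c_i|\le\sqrt h\to0$, so Lindeberg's theorem applies to $a_n^\top S$ and gives (3). ∎

#### A.3.4. Proof of Theorem 2.4

Let $a$ be either a nonrandom unit vector or $\vartheta/(d\sqrt n)$. In both cases Lemma A.5 applies to $c_i=a^\top z_i$; in the second, take $\bar c_i=n^{-1/2}$. Combining it with Lemma A.3 and (8),

$$a^\top(\hat\theta-S-\bar b)=O_p(\eta L).$$

The first choice of $a$ proves (3). Since $\|\vartheta\|=O_p(\sqrt q)$, the second gives

$$\vartheta^\top(\hat\theta-S)=\vartheta^\top\bar b+O_p(\sqrt q\,\eta L^2)=o_p(\sqrt q).$$

We claim that $\|\hat\theta\|^2-\|S\|^2=o_p(\sqrt q)$. By passing to subsequences, it suffices to treat two cases. If $q\ge L^5$, then $R^2=o(\sqrt q)$, and the claim follows from Lemma A.3 and the identity

$$\|\hat\theta\|^2-\|S\|^2=2\vartheta^\top(\hat\theta-S)+\|\hat\theta-\vartheta\|^2-\|S-\vartheta\|^2 .$$

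If $q<L^5$, sum the square of (18) over an orthonormal basis. This gives $\|\hat\theta-S\|=o_p(1)$, and the claim follows again.

It remains to treat $\|S\|^2=\sum_{i,j}z_i^\top z_j\psi(e_i)\psi(e_j)$. Its diagonal part has mean $q\sigma^2$ and variance $O(qh)=o(q)$. Its off-diagonal part has variance $2\sigma^4(q-\sum h_i^2)\sim2\sigma^4q$, and a matrix of operator norm at most one.

A quadratic form with zero diagonal, in centered i.i.d. variables with a fixed law of finite variance, is asymptotically normal if its squared operator norm is negligible relative to its variance (de Jong (1987), Theorem 5.2). Since $q\to\infty$, this proves (4). ∎
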